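# Ternary Quantization in Decentralized Stochastic Optimization Reveals Exactly the Gradients, Hessians and Noise Covariances at the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random quantization has been proposed as a source of privacy in decentralized stochastic optimization. In the algorithm of Wang and Başar, agents exchange ternary messages, each of which is $(0,\delta)$-differentially private, and still reach the exact optimum. We determine which features of their data can be recovered from the entire infinite run. For smooth strongly convex objectives and an explicit range of stepsizes, these are the optimum and each agent's gradient, Hessian and gradient-noise covariance at that point. A wiretap on one agent recovers that agent's three quantities almost surely, however large the quantization threshold. An eavesdropper on all links can recover nothing further exactly. If the agents permanently replace their data at iteration $n$ while preserving these quantities, the law of the infinite transcript changes by $O(n^{-\kappa})$ in total variation, for an explicit $\kappa>0$. We also show that the covariance leak is caused by the design choice that shields the network average from quantization errors.

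## I. Introduction

Decentralized stochastic optimization lets sensors or learning devices fit a common model without pooling their data. The messages they exchange can nevertheless expose those data. Wang and Başar [1] proposed to obtain privacy from the randomness of a ternary quantizer. Their algorithm compares a neighbor's quantized state with the agent's own *quantized* state, so that quantization errors cancel in the network average. With threshold $r$, each message is $(0,1/r)$-differentially private with respect to the state that produced it.

This guarantee becomes vacuous when composed over infinitely many iterations, as noted in [2]. Later work obtains infinite-horizon guarantees from other algorithms. The method in [2] protects one streaming sample with a time-varying quantizer. The method in [3] combines injected noise with growing sample sizes. Wang and Nedić [4] use injected noise and weakening coupling, for adjacent objectives whose gradients agree near the optimum. All of these are sufficient conditions for privacy.

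In the other direction, [5] shows that exact average consensus is incompatible with pure differential privacy. Objective functions are reconstructed from exact iterates in [6] and [7], and [6] explicitly sets aside quantization and noise. None of these results locates the boundary between what a quantized run reveals and what it hides.

In this paper we locate that boundary for the algorithm of [1]. We call the optimum, together with the local gradients, Hessians and gradient-noise covariances there, the *signature* of the problem. The contributions are as follows:

1. The messages entering and leaving one agent determine its part of the signature almost surely.
2. Changing the data from iteration $n$ onward is $(0,O(n^{-\kappa}))$-differentially private over the infinite run if the signature is preserved. Otherwise it is detected with probability one. To our knowledge, this is the first necessary and sufficient condition of this kind for a quantized optimization algorithm.
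3. Every quantity that can be recovered exactly from all messages is a function of the signature. Our condition $\delta_1>1/4$ on the stepsize exponent is sharp for this conclusion.
4. If agents use their own unquantized states in the comparison term, the covariances can no longer be recovered.

Several tools come from earlier work. Comparing two executions along a fixed message sequence follows [8], and the role of square-summable differences goes back to Kakutani [9]. Recovering a system under feedback from its joint input–output spectrum is a classical idea [10]. We also use a version of the quadratic strong law of [11] and the Wasserstein central limit theorem of [12].

Sec. II formulates the problem and Sec. III describes the algorithm. Sec. IV proves that the signature leaks, and Sec. V proves the converse. Sec. VI gives examples and Sec. VII concludes.

**Notation.** Agent vectors $a_i\in\mathbb R^d$ are stacked as $a$. We write $\bar a=\frac1m\sum_i a_i$ and $a_i^\perp=a_i-\bar a$. For random sequences, $a^k=\mathcal O(t_k)$ means $\|a^k\|_{L^p}\le C_pt_k$ for every finite $p$. A sequence is *negligible* if it is $\mathcal O(k^{-\sigma})$ for every $\sigma$. By the Borel–Cantelli lemma, a sequence that is $\mathcal O(k^{-\sigma})$ with $\sigma>0$ tends to zero almost surely (a.s.). TV denotes total variation distance, with values in $[0,1]$. Positive constants $C,c$ may change between lines.

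## II. Problem Formulation

A network of $m\ge2$ agents minimizes $\frac1m\sum_i f_i(x)$ over $\mathbb R^d$. Agent $i$ draws i.i.d. samples $\xi_i^k$, independently of the other agents, and evaluates an oracle
$$g_i(x,\xi)=\nabla f_i(x)+\eta_i(x,\xi),\qquad \mathbb E\,\eta_i(x,\xi_i^k)=0 .$$

**Assumption 1.** For some $0<\mu\le\Lambda$, each Hessian $\nabla^2f_i$ is $\Lambda$-Lipschitz and satisfies $\mu I\preceq\nabla^2f_i\preceq\Lambda I$. Each $\eta_i(\cdot,\xi)$ is $\Lambda$-Lipschitz, and $\|\eta_i(0,\xi)\|\le\Lambda$.

This covers ridge regression and regularized logistic regression with bounded data.

**Assumption 2.** The weights $w_{ij}=w_{ji}\ge0$ define a connected graph.

Let $L$ be the graph Laplacian, acting blockwise on stacked vectors, and let $\rho$ be its smallest positive eigenvalue.

**Definition 1.** Let $x^*$ be the minimizer, and put
$$b_i=\nabla f_i(x^*),\qquad H_i=\nabla^2f_i(x^*),\qquad \Sigma_i=\operatorname{Cov}g_i(x^*,\xi_i^k).$$
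The *signature* is $(x^*,(b_i,H_i,\Sigma_i)_{i\le m})$.

We write $H=\operatorname{diag}(H_1,\dots,H_m)$ and $\bar H=\frac1m\sum_iH_i$. Note that $\sum_ib_i=0$.

We consider two passive adversaries, both of which know the weights, stepsizes and quantizer:

- A *wiretap on agent $i$* sees the messages that this agent sends and receives.
- A *global eavesdropper* sees the *transcript*, the infinite sequence of all messages.

Two transcript laws satisfy the $(0,\delta)$-differential privacy inequality exactly when their TV distance is at most $\delta$. At distance one, $(\varepsilon,\delta)$-differential privacy fails for every finite $\varepsilon$ and every $\delta<1$.

## III. The Ternary-Quantized Algorithm and Its Convergence

The quantizer $\mathcal Q$ acts independently on coordinates, with fresh randomness at each use. It maps $t$ to $r\operatorname{sign}(t)$ with probability $\min\{|t|/r,1\}$, and to $0$ otherwise. This is the quantizer of [1], extended by saturation because iterates can leave $[-r,r]^d$. Its mean is $\operatorname{sat}(t)$, the projection of $t$ onto $[-r,r]$.

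Starting from $x_i^0=0$, agent $i$ broadcasts $q_i^k=\mathcal Q(x_i^k)$ and updates
$$x_i^{k+1}=x_i^k+\epsilon_k\sum_jw_{ij}(q_j^k-q_i^k)-\gamma_k\,g_i(x_i^k,\xi_i^k).\tag{1}$$
Here $\gamma_k=\epsilon_k\lambda_k$, where $\lambda_k=a_1(a_3k+1)^{-\delta_1}$ and $\epsilon_k=a_2(a_3k+1)^{-\delta_2}$ with $a_1,a_2,a_3>0$.

**Assumption 3.** No coordinate of $x^*$ is zero, and $r>\|x^*\|_\infty+2\|b\|/\mu$.

In particular, the quantizer's covariance at the optimum,
$$V=\operatorname{diag}\big(|x^*_\ell|(r-|x^*_\ell|)\big),$$
is positive definite.

**Assumption 4.** $\delta_1>1/4$, $\delta_2>1/2$, and $\alpha:=\delta_1+\delta_2<1$.

This is a subrange of the exponents allowed in [1]. It contains the choice $(0.3,0.6)$ of that paper's convex experiment. Put
$$\omega_k=\lambda_k+\sqrt{\epsilon_k},\qquad \tau_T=\sum_{k<T}\gamma_k,\qquad \kappa=\min\{2\delta_1,\delta_2\}-\tfrac12>0 .$$
The two halves of our result rest on
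$$\tau_T\asymp T^{1-\alpha}\to\infty,\qquad \sum_{k\ge n}\omega_k^4\le Cn^{-2\kappa}.\tag{2}$$

Assumptions 2 and 4 are in force unless stated otherwise. An *instance* $\mathcal I$ is a collection of oracles and sample distributions satisfying Assumptions 1 and 3. Its transcript law is $P_{\mathcal I}$. A *switched run* uses $\mathcal I$ at iterations $k<n$ and $\mathcal I'$ at iterations $k\ge n$. Its transcript law is $P^n_{\mathcal I,\mathcal I'}$.

**Definition 2.** A quantity $\Phi(\mathcal I)$, valued in a metric space, is *recoverable* if some Borel function of the transcript equals $\Phi(\mathcal I)$, $P_{\mathcal I}$-a.s., for every instance $\mathcal I$.

Throughout, we use
$$z_i^k=x_i^k-x^*,\qquad v_i^k=q_i^k-\operatorname{sat}(x_i^k),\qquad \eta_i^k=\eta_i(x_i^k,\xi_i^k),$$
$$e_i^k=\nabla f_i(x_i^k)-b_i-H_iz_i^k .$$
Both $v^k$ and $\eta^k$ are martingale differences, and $\|e^k\|\le C\|z^k\|^2$.

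**Lemma 1.** *We have $z^k=\mathcal O(\omega_k)$, and $x^k-\operatorname{sat}(x^k)$ is negligible. This also holds when $0<\delta_1\le1/4$. It holds for switched runs, with $x^*$ the optimum of $\mathcal I'$. If the two instances share $(x^*,b,H)$, the constants depend only on these quantities, $\mu,\Lambda$, and the public parameters, and not on $n$.*

*Proof.* See Appendix B. ∎

## IV. Leakage Analysis

The attack filters the messages on the time scale of the gradient steps. Define
$$(\partial a)^k=(a^{k+1}-a^k)/\gamma_k .$$
Consider sequences that are $\mathcal O(k^\sigma)$ for some $\sigma$, and identify two of them if their difference is negligible. By Lemma 4 in Appendix A, $\partial+c$ is a bijection of this space for every $c>0$. Its inverse, applied to $a$, is computed by the recursion $\phi^{k+1}=(1-c\gamma_k)\phi^k+\gamma_ka^k$.

Call a real rational matrix $R(s)$ *stable* if all its finite poles are negative real numbers. Then $R(\partial)$ is well defined, and identities between stable rational matrices hold for the corresponding operators. If $R$ is also proper, partial fractions and Lemma 4 show that $R(\partial)$ preserves every bound $\mathcal O(k^{-\sigma})$.

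Fix an agent $i$. For a vector $\zeta=(v_j,\eta_j)_{j\le m}$, set
$$N_j=(s+H_j)v_j-\eta_j,\qquad Y=(s+\bar H)^{-1}\bar N,\qquad U=(s+H_i)Y-N_i.\tag{3}$$
This defines a stable matrix $\Theta(s)$, growing at most linearly in $s$, such that $(Y,U)=\Theta(s)\zeta$. Let $\Gamma$ be block diagonal, with block $V$ for each $v_j$ and $\Sigma_j$ for each $\eta_j$. Define
$$S(\nu)=\Theta(\mathrm i\nu)\,\Gamma\,\Theta(\mathrm i\nu)^*,\qquad \nu\in\mathbb R .$$

**Lemma 2.** *Given $m$ and $V$, the function $S$ determines $H_i$ and $\Sigma_i$, without knowledge of the other agents' matrices.*

*Proof.* See Appendix C. ∎

**Theorem 1.** *There is a Borel function of the messages seen by a wiretap on agent $i$ that equals $(x^*,b_i,H_i,\Sigma_i)$ a.s. for every instance. On a switched run, it returns the values for $\mathcal I'$.*

*Proof.* Finitely many iterations affect none of the limits below, so the same argument covers switched runs.

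**Step I: the optimum and the gradient.** Lemma 1 and the martingale strong law give $T^{-1}\sum_{k<T}q_i^k\to x^*$ a.s. Summing (1) gives
$$\sum_{k<T}\epsilon_k\sum_jw_{ij}(q_j^k-q_i^k)=x_i^T+\sum_{k<T}\gamma_k\nabla f_i(x_i^k)+\sum_{k<T}\gamma_k\eta_i^k .$$
The last sum converges a.s. because $\sum_k\gamma_k^2<\infty$. Hence the left side, divided by $\tau_T$, tends to $b_i$. The wiretap therefore knows $V$ and the sequences
$$y_i^k=q_i^k-x^*,\qquad u_i^k=\lambda_k^{-1}\sum_jw_{ij}(q_j^k-q_i^k)-b_i .$$

**Step II: reduction to (3).** Define $y_j,u_j$ in the same way for all agents, and read (3) with $s=\partial$. Up to negligible terms, $y=z+v$. Thus (1) becomes
$$u_j=(\partial+H_j)z_j+\eta_j+e_j=(\partial+H_j)y_j-N_j+e_j.\tag{4}$$
We also have $\sum_ju_j=0$ and $y^\perp=-L^\dagger(\lambda b+\lambda u)$, where $L^\dagger$ is the pseudoinverse.

Let $J=\lceil1/(1-\alpha)\rceil$ and $G(s)=s^J/(s+1)^{J+2}$. We claim that
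$$(\partial+1)G(\partial)\,y^\perp=\mathcal O(\omega_k^2).\tag{5}$$

First consider $\lambda b$. Extend the stepsizes to real arguments. If $\varphi^{(j)}(t)=O(t^{-\sigma-j})$ for all $j\ge0$, then $(\varphi(t+1)-\varphi(t))/\gamma_t$ has the same property with $\sigma+1-\alpha$ in place of $\sigma$. Hence $\partial^J\lambda=O(1/k)=O(\omega_k^2)$.

For $\lambda u$, equation (4) gives
$$\lambda_ku^k=\partial(\lambda z)^k-(\partial\lambda)_kz^{k+1}+\lambda_k(Hz^k+e^k)+\lambda_k\eta^k .$$
Apply $(\partial+1)^{-1}$. The first three terms contribute $\mathcal O(\lambda_k\omega_k)$. The last contributes $\mathcal O(\lambda_k\sqrt{\gamma_k})$ by Lemma 4. Both bounds are $\mathcal O(\omega_k^2)$, and the remaining factor $s^J/(s+1)^J$ is proper. This proves (5).

Averaging (4) over the agents gives
$$\bar y=Y-(\partial+\bar H)^{-1}\Big(\frac1m\sum_jH_jy_j^\perp+\bar e\Big).$$
By this identity and (4), the difference $(y_i,u_i)-(Y,U)$ is obtained from $(y^\perp,e)$ through a stable matrix of at most linear growth. Since $e^k=\mathcal O(\omega_k^2)$, equation (5) yields
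$$G(\partial)(y_i,u_i)=G(\partial)\Theta(\partial)\zeta+\mathcal O(\omega_k^2).\tag{6}$$

**Step III: recovery of $S$.** For $l=0,1,\dots$, the wiretap computes
$$\pi_l=\Big(\frac{\partial-1}{\partial+1}\Big)^lG(\partial)(y_i,u_i).$$
The conditional covariance of $\zeta^k$ given the past is $\Gamma+\mathcal O(\omega_k)$, and $G\Theta$ is strictly proper. The error in (6), including after the additional filter, is a.s. square summable by (2). Lemma 5 and the Cauchy–Schwarz inequality now give, a.s.,
$$\frac1{\tau_T}\sum_{k<T}\pi_l^k(\pi_0^k)^\top\longrightarrow K_l:=\frac1{2\pi}\int_{\mathbb R}\Big(\frac{\mathrm i\nu-1}{\mathrm i\nu+1}\Big)^l|G(\mathrm i\nu)|^2S(\nu)\,d\nu .$$

Transport the finite matrix measure $|G|^2S\,d\nu/2\pi$ to the unit circle by $\nu\mapsto(\mathrm i\nu-1)/(\mathrm i\nu+1)$. The $K_l$ and their adjoints are all of its Fourier coefficients. They determine the continuous function $S$, and hence $(H_i,\Sigma_i)$ by Lemma 2.

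It remains to check measurability. The sequence $(V,K_0,K_1,\dots)$ depends continuously on $(V,(H_j,\Sigma_j)_j)$, which ranges over a countable union of compact sets. On the image of each compact set, the induced map to $(H_i,\Sigma_i)$ has compact graph and is therefore continuous. The whole map is Borel. ∎

**Remark 1.** The wiretap is passive, yet it benefits from a probing signal: the neighbors' quantization errors perturb agent $i$. Increasing $r$ strengthens this probe along with the masking noise. For $d=1$ and exact gradients, $S/V$ does not depend on $r$ at all.

**Remark 2.** An honest-but-curious agent can carry out the attack whenever it sees the required messages. Examples are the neighbor of a leaf and any agent in a complete graph.

## V. Privacy Analysis

We first bound the distance between two transcript laws. Couple the sample sequences of two runs in any way, independently of the quantizers. Let $x^k$ be the states of the first run. Let $\hat x^k$ be the states produced by the second run's update rule and samples when it is fed the *first* run's messages. Put $D^k=\hat x^k-x^k$ and
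$$h=\tfrac14\min_\ell\min\{|x_\ell^*|,\,r-|x_\ell^*|\}.$$

**Lemma 3.** *If $D^k=0$ for $k\le n$, the TV distance between the two transcript laws is at most*
$$P\big(\exists k>n:\|z^k\|>h\big)+C\Big(\sum_{k>n}\mathbb E\|D^k\|^2\Big)^{1/2}.$$

*Proof.* See Appendix D. ∎

**Theorem 2.** *Let $\mathcal I,\mathcal I'$ be instances and let $n\ge1$.*

1. *If their signatures differ, then $\mathrm{TV}(P_{\mathcal I},P^n_{\mathcal I,\mathcal I'})=1$.*
2. *If their signatures agree, then*
$$\mathrm{TV}(P_{\mathcal I},P^n_{\mathcal I,\mathcal I'})\le Cn^{-\kappa},\tag{7}$$
*where $C$ depends only on the signature, $\mu,\Lambda$, and the public parameters.*

*Proof.* The first statement follows from Theorem 1.

For the second, let $\mathcal I_\circ$ have the samples of $\mathcal I$ and the linearized oracles
$$b_i+H_i(x-x^*)+\eta_i(x^*,\xi).$$
Define $\mathcal I'_\circ$ from $\mathcal I'$ in the same way. Consider four runs that follow $\mathcal I$ before iteration $n$ and then follow, respectively,
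$$\mathcal I,\qquad\mathcal I_\circ,\qquad\mathcal I'_\circ,\qquad\mathcal I'.$$
We compare consecutive runs. By Lemma 1, Markov's inequality and (2), the probability in Lemma 3 is at most $Cn^{-2\kappa}$. It therefore suffices to find, for each pair, a coupling with
$$\|D^k\|_{L^2}\le C\omega_k^2.\tag{8}$$
We always use identical samples before iteration $n$.

**Step I: the two outer pairs.** Use identical samples throughout, and take the linearized run as the second run. For $k\ge n$,
$$D_i^{k+1}=(I-\gamma_kH_i)D_i^k+\gamma_ke_i^k+\gamma_k\big(\eta_i(x_i^k,\xi_i^k)-\eta_i(x^*,\xi_i^k)\big).$$
The last difference is a martingale difference of size $\mathcal O(\omega_k)$. Lemma 4 gives $D^k=\mathcal O(\omega_k^2+\sqrt{\gamma_k}\,\omega_k)$, which implies (8).

**Step II: the middle pair.** The stacked noises $\eta^k$ and $\eta'^k$, $k\ge n$, are now bounded, centered i.i.d. sequences with equal covariances. Moreover,
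$$D^{k+1}=(I-\gamma_kH)D^k+\gamma_k(\eta^k-\eta'^k).$$
This recursion does not involve the messages, so we may use a coupling that looks ahead in time.

Divide the iterations $k\ge n$ into consecutive blocks of lengths $1,2,3,\dots$. By Lemma 6 and the triangle inequality, the two sums over a block of length $l$ can be coupled within $L^2$ distance $C(1+\log l)$. Draw the summands from their conditional laws given these sums, and treat different blocks independently. Each noise sequence keeps its original law.

Put $\Xi^k=\sum_{j=n}^{k-1}(\eta^j-\eta'^j)$. It contains $O(\sqrt k)$ complete blocks, whose contributions are independent and centered, and an incomplete block of length $O(\sqrt k)$. Hence $\|\Xi^k\|_{L^2}\le Ck^{1/4}\log(k+1)$. Since $\delta_2>1/2$,
$$\gamma_k\|\Xi^k\|_{L^2}\le C\lambda_k\sqrt{\epsilon_k}\le C\omega_k^2 .$$
The sequence $\tilde D^k=D^k-\gamma_k\Xi^k$ satisfies
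$$\tilde D^{k+1}=(I-\gamma_kH)\tilde D^k-\gamma_k^2H\Xi^k+(\gamma_k-\gamma_{k+1})\Xi^{k+1}.$$
As $|\gamma_k-\gamma_{k+1}|\le C\gamma_k^2$, Lemma 4 gives $\|\tilde D^k\|_{L^2}\le C\omega_k^2$. This proves (8). ∎

**Remark 3.** Bound (7) still holds if the adversary also sees the samples and states of agents whose oracles and distributions are unchanged. In the proof, linearize and recouple only the other agents. Lemma 3 is proved conditionally on the samples, so it also bounds the distance between these enlarged views.

The theorem also gives a guarantee for changes that are present from the first iteration.

**Corollary 1.** *Suppose $\mathcal I$ and $\mathcal I'$ have the same signature and oracles, and each agent's two sample distributions are within TV distance $t\in(0,1]$. Then*
$$\mathrm{TV}(P_{\mathcal I},P_{\mathcal I'})\le Ct^{\kappa/(1+\kappa)}.$$

*Proof.* Coupling the first $n$ samples of every agent gives $\mathrm{TV}(P^n_{\mathcal I,\mathcal I'},P_{\mathcal I'})\le mnt$. Add (7) and take $n=\lceil t^{-1/(1+\kappa)}\rceil$. ∎

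For example, an agent that samples uniformly from a dataset may replace a fraction $t$ of its records in any way that preserves the signature.

**Theorem 3.** *The signature is recoverable, and every recoverable quantity is a function of the signature.*

*Proof.* The first claim follows from Theorem 1. For the second, let $\mathcal I,\mathcal I'$ have the same signature. For $t\in[0,1]$, define $\mathcal I_t$ as follows. At each iteration, each agent independently uses $\mathcal I'$ with probability $t$ and $\mathcal I$ otherwise. Regard this coin as part of the sample, so that all $\mathcal I_t$ have the same oracles.

The objectives of $\mathcal I_t$ are convex combinations of the original ones. At $x^*$, the two original oracles have equal means and covariances. Thus every $\mathcal I_t$ has the same signature and satisfies Assumptions 1 and 3 with uniform constants.

By Corollary 1, $\mathrm{TV}(P_{\mathcal I_t},P_{\mathcal I_{t'}})<1$ whenever $|t-t'|$ is small enough. A recoverable $\Phi$ must take the same value on such a pair, since different values would make the laws mutually singular. Finitely many such steps give $\Phi(\mathcal I_0)=\Phi(\mathcal I_1)$. The endpoints have the transcript laws of $\mathcal I$ and $\mathcal I'$, so $\Phi(\mathcal I)=\Phi(\mathcal I')$. ∎

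**Remark 4.** Theorem 3 concerns exact recovery. Early messages can still carry partial information about other features. Theorem 2 bounds the total effect of those features from iteration $n$ onward.

We next identify the cause of the covariance leak. Replace the agent's own quantized state in (1) by its exact state, as in [13]:
$$x_i^{k+1}=x_i^k+\epsilon_k\sum_jw_{ij}(q_j^k-x_i^k)-\gamma_k\,g_i(x_i^k,\xi_i^k).\tag{9}$$

**Proposition 1.** *Under (9), all agents converge to $x^*$ a.s. Bound (7) holds whenever the instances share $(x^*,b,H)$, whatever their covariances. Every recoverable quantity is then a function of $(x^*,b,H)$.*

*Proof.* Step I of Appendix B covers (9) and gives $z^k=\mathcal O(\sqrt{\varsigma_k})$, where $\varsigma_k=\lambda_k+\epsilon_k/\lambda_k$. This proves convergence. It also makes the probability in Lemma 3 decay faster than any power of $n$.

Compare each of the two runs with the run that switches at iteration $n$ to the noiseless oracles $b_i+H_i(x-x^*)$. With $w_i=\sum_jw_{ij}>0$,
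$$D_i^{k+1}=\big((1-\epsilon_kw_i)I-\gamma_kH_i\big)D_i^k+\epsilon_k\lambda_k(e_i^k+\eta_i^k).$$
The contraction now has order $\epsilon_k$ rather than $\gamma_k$. Lemma 4 gives
$$D^k=\mathcal O(\lambda_k\varsigma_k+\lambda_k\sqrt{\epsilon_k})=\mathcal O(\omega_k^2).$$
Lemma 3, whose proof applies unchanged to (9), gives (7). The last claim follows as in Corollary 1 and Theorem 3. ∎

## VI. Examples

### A. Distributed estimation

Consider a scalar version of the estimation problem in [1]. Agent $i$ samples a measurement $\xi$ uniformly from its dataset and uses the loss $(x-\xi)^2$. Then
$$b_i=2(x^*-\mathbb E\xi),\qquad H_i=2,\qquad\Sigma_i=4\operatorname{Var}\xi .$$
A wiretap thus learns the mean and variance of the dataset.

The datasets $\{1,5,6\}$, $\{2,3,7\}$ and $\{3,4,5\}$ all give the same function $\nabla f_i$, but only the first two have equal variances. A switch from $\{1,5,6\}$ to $\{3,4,5\}$ is detected a.s. A switch at iteration $n$ to $\{2,3,7\}$, which changes every record, is $(0,Cn^{-\kappa})$-private over the entire run. In particular, agreement of the objectives' gradients, even on all of $\mathbb R^d$, does not ensure privacy for (1).

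### B. Slowly decaying $\lambda_k$

The next example shows that Theorem 3 fails when $\delta_1\le1/4$. Take $m=2$, $d=1$, $w_{12}=1$, $r=7$, and exact gradients
$$\nabla f_{1,2}(x)=\pm1+(x-1)+\beta\psi(x-1).$$
Here $\psi$ is smooth and compactly supported, $\psi(t)=t^2$ near zero, and $|\beta\psi'|\le1/2$. Assumptions 1 and 3 hold with $x^*=1$. The signature does not depend on $\beta$, which controls a third derivative.

**Proposition 2.** *If $0<\delta_1\le1/4$, $\delta_2>1/2$ and $\alpha<1$, then under (1), a.s.,*
$$\frac{\sum_{k<T}\lambda_k^2(\bar q^k-1)}{\sum_{k<T}\lambda_k^4}\longrightarrow-\frac\beta4 .$$

*Proof.* In this range, Lemma 1 gives $z^k=\mathcal O(\lambda_k)$. The sequence $\theta^k=(z_1^k-z_2^k+\lambda_k)/2$ satisfies
$$\theta^{k+1}=(1-2\epsilon_k)\theta^k-\epsilon_k(v_1^k-v_2^k)+\mathcal O(\epsilon_k\lambda_k^2+\lambda_k/k).$$
By Lemma 4,
$$\theta^k=\mathcal O\big(\sqrt{\epsilon_k}+\lambda_k^2+\lambda_k/(k\epsilon_k)\big)=\mathcal O(\lambda_kk^{-c}).$$

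The average satisfies $(\partial+1)\bar z=-\beta(\psi(z_1)+\psi(z_2))/2$, so $\bar z^k=\mathcal O(\lambda_k^2)$. Hence $z_{1,2}^k=\mp\lambda_k/2+\mathcal O(\lambda_kk^{-c})$. Substitute this into the equation for the average. Using $|\psi(t)-t^2|\le C|t|^3$ and $\partial(\lambda^2)=O(\lambda_k^2k^{\alpha-1})$, we obtain
$$\bar z^k=-\beta\lambda_k^2/4+\mathcal O(\lambda_k^2k^{-c}).$$
Finally, $\sum_k\lambda_k^4=\infty$, so the martingale strong law gives $\sum_{k<T}\lambda_k^2\bar v^k=o(\sum_{k<T}\lambda_k^4)$ a.s. The claim follows. ∎

## VII. Conclusions

We have characterized the quantities that can be recovered exactly from an infinite run of the ternary-quantized algorithm of [1]. Hessians and noise covariances shape fluctuations of order $\sqrt{\gamma_k}$. They leak because $\sum_k\gamma_k=\infty$, the same condition that lets the algorithm reach the optimum. Features outside the signature have a square-summable effect.

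The recovery result is asymptotic, and we give no finite-time error bounds for it. Non-convex objectives, optima with zero coordinates, and the boundary case $\delta_1+\delta_2=1$ are not covered.

## Appendix

### A. Preliminary results

**Lemma 4.** *Let $\beta_k$ be $\epsilon_k$ or $\gamma_k$, let $p\ge2$, and suppose*
$$a^{k+1}=A_ka^k+\beta_k(e^k+\zeta^k),\qquad a^0\in L^p .$$
*Assume that the $A_k$ are deterministic, with $\|A_k\|\le1-c\beta_k$ for large $k$, and that the $\zeta^k$ are martingale differences. If $\|e^k\|_{L^p}=O(k^{-\sigma})$ and $\|\zeta^k\|_{L^p}=O(k^{-\sigma'})$ for real $\sigma,\sigma'$, then*
$$\|a^k\|_{L^p}=O\big(k^{-\sigma}+\sqrt{\beta_k}\,k^{-\sigma'}\big).$$

*Proof.* Since $1/k=o(\beta_k)$, induction shows that a nonnegative sequence eventually satisfying
$$t_{k+1}\le(1-c\beta_k)t_k+C\beta_kk^{-\sigma}\tag{10}$$
is $O(k^{-\sigma})$. This bounds the response to $a^0$ and $e$. By the Burkholder and Minkowski inequalities, the squared $L^p$ norm of the response to $\zeta$ is at most
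$$C_p\sum_{j<k}\beta_j^2\|\zeta^j\|_{L^p}^2\prod_{j<l<k}\|A_l\|^2 .$$
This expression satisfies (10) with $\beta_kk^{-2\sigma'}$ in place of $k^{-\sigma}$. ∎

**Lemma 5** (cf. [11]). *Let $\zeta^k=\mathcal O(1)$ be martingale differences with conditional covariances $\Gamma+\mathcal O(k^{-c})$. If $R$ is stable and strictly proper, then $a=R(\partial)\zeta$ satisfies, a.s.,*
$$\frac1{\tau_T}\sum_{k<T}a^k(a^k)^\top\longrightarrow\frac1{2\pi}\int_{\mathbb R}R(\mathrm i\nu)\Gamma R(\mathrm i\nu)^*\,d\nu .$$

*Proof.* Take a minimal realization $R(s)=B_1(s+A)^{-1}B$, in a basis where $A+A^\top\succ0$. Up to negligible terms, $a=B_1\phi$, where
$$\phi^{k+1}=(I-\gamma_kA)\phi^k+\gamma_kB\zeta^k,\qquad\phi^0=0.$$
Lemma 4 gives $\phi^k=\mathcal O(\sqrt{\gamma_k})$. Expanding $X_k=\phi^k(\phi^k)^\top$ and using $\gamma_{k+1}^{-1}-\gamma_k^{-1}=O(k^{\alpha-1})$ gives
$$\frac{X_{k+1}}{\gamma_{k+1}}-\frac{X_k}{\gamma_k}=-AX_k-X_kA^\top+\gamma_kB\Gamma B^\top+M_k+\mathcal O(\gamma_kk^{-c}),$$
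where $M_k=\mathcal O(\sqrt{\gamma_k})$ is a martingale difference.

Sum over $k<T$ and divide by $\tau_T$. The left side is $\mathcal O(T^{\alpha-1})$ and tends to zero a.s. The last two terms vanish a.s. by Kronecker's lemma, because
$$\sum_k\gamma_k/\tau_{k+1}^2<\infty,\qquad\sum_k\gamma_kk^{-c}/\tau_{k+1}<\infty.$$
Thus $\tau_T^{-1}\sum_{k<T}X_k$ tends to the unique solution of $AX+XA^\top=B\Gamma B^\top$. This solution is $\int_0^\infty e^{-At}B\Gamma B^\top e^{-A^\top t}dt$, and Plancherel's theorem completes the proof. ∎

**Lemma 6** (Zhai [12]). *Let $X_1,\dots,X_l\in\mathbb R^N$ be i.i.d. and centered, with covariance $\Sigma$ and $\|X_1\|\le B$ a.s. The quadratic Wasserstein distance between $\sum_jX_j$ and $\mathcal N(0,l\Sigma)$ is at most $5\sqrt N\,B(1+\log l)$.*

### B. Proof of Lemma 1

**Step I: a preliminary bound for both (1) and (9).** Put $\varsigma_k=\lambda_k+\epsilon_k/\lambda_k$. This decays polynomially because $\delta_2>1/2>\delta_1$. Write $z=z^k$, $x=x^k$ and $\Delta=z^{k+1}-z^k$, and let $\mathbb E_k$ condition on the past. We have $\|\Delta\|\le C\epsilon_k(1+\|z\|)$.

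Strong convexity and $\sum_ib_i=0$ give
$$\langle z,\mathbb E_k\Delta\rangle\le-\epsilon_k\langle z,L\operatorname{sat}(x)\rangle-\mu\gamma_k\|z\|^2+\gamma_k\|b\|\,\|z^\perp\| .$$
For (9), we have dropped the additional term $-\epsilon_k\sum_iw_i\langle z_i,x_i-\operatorname{sat}(x_i)\rangle$, which is nonpositive because $\|x^*\|_\infty<r$. Monotonicity of saturation gives
$$\langle z,L\operatorname{sat}(x)\rangle=\tfrac12\sum_{i,j}w_{ij}\langle x_i-x_j,\operatorname{sat}(x_i)-\operatorname{sat}(x_j)\rangle\ge0 .$$

If $\|z\|\ge2\|b\|/\mu$, it follows that $\langle z,\mathbb E_k\Delta\rangle\le-\mu\gamma_k\|z\|^2/2$. Otherwise, Assumption 3 excludes saturation, so $\langle z,L\operatorname{sat}(x)\rangle\ge\rho\|z^\perp\|^2$, and we complete the square in $\|z^\perp\|$. In both cases,
$$\langle z,\mathbb E_k\Delta\rangle\le-\frac\mu2\gamma_k\|z\|^2+\frac{\|b\|^2}{4\rho}\gamma_k\lambda_k .$$

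For even $p\ge2$, use
$$\|z+\Delta\|^p\le\|z\|^p+p\|z\|^{p-2}\langle z,\Delta\rangle+C\big(\|z\|^{p-2}\|\Delta\|^2+\|\Delta\|^p\big).$$
Since $\epsilon_k^2\le\gamma_k\varsigma_k=o(\gamma_k)$, Young's inequality gives, for large $k$,
$$\mathbb E\|z^{k+1}\|^p\le(1-c\gamma_k)\mathbb E\|z^k\|^p+C\gamma_k\varsigma_k^{p/2}.$$
By (10), $z^k=\mathcal O(\sqrt{\varsigma_k})$. Saturation requires $\|z\|>r-\|x^*\|_\infty$, so $\|x-\operatorname{sat}(x)\|\le C_\sigma\|z\|^\sigma$ for every $\sigma\ge1$. The saturation error is therefore negligible.

**Step II: the sharper bound for (1).** Up to negligible terms,
$$(z^{k+1})^\perp=(I-\epsilon_kL)(z^k)^\perp-\epsilon_kLv^k+\mathcal O(\gamma_k).$$
Lemma 4 on the disagreement subspace gives $(z^k)^\perp=\mathcal O(\omega_k)$. Quantization errors cancel in the average, leaving
$$\bar z^{k+1}=(I-\gamma_k\bar H)\bar z^k-\frac{\gamma_k}m\sum_i\big(H_i(z_i^k)^\perp+e_i^k+\eta_i^k\big).$$
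If $z^k=\mathcal O(k^{-\sigma})$, then $e^k=\mathcal O(k^{-2\sigma})$, and Lemma 4 gives $z^k=\mathcal O(\omega_k+k^{-2\sigma})$. Starting from Step I, finitely many repetitions prove the claim.

If two instances share $(x^*,b,H)$, all these recursions hold with common constants on both sides of a switch. For an arbitrary switch, $x^n$ is deterministically bounded, and the argument restarts at iteration $n$. ∎

### C. Proof of Lemma 2

Fix $s=\mathrm i\nu$. In (3), regard the $v_j$ and $\eta_j$ as uncorrelated centered random vectors with covariances $V$ and $\Sigma_j$. Write $[X,X']=\mathbb E[XX'^*]$. Then $S(\nu)$ lists the brackets between $Y$ and $U$.

**Step I: high frequencies.** Put $\Delta_j=H_j-\bar H$ and $\chi=\frac1m\sum_j(\Delta_jv_j-\eta_j)$. Then
$$Y=\bar v+(s+\bar H)^{-1}\chi,$$
$$U=(s+H_i)(\bar v-v_i)+(s+H_i)(s+\bar H)^{-1}\chi+\eta_i .$$
We have $[\bar v-v_i,\bar v]=0$, and $[\chi,\bar v]=0$ because $\sum_j\Delta_j=0$. Also $[v_i,\chi]=V\Delta_i/m$. Therefore, as $\nu\to\infty$,
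$$[U,Y]=\big(-sV\Delta_i/m+O(1)\big)(-s+\bar H)^{-1}\longrightarrow V\Delta_i/m .$$
Thus $S$ determines $H_i-\bar H$.

**Step II: zero frequency.** Suppose a second set of matrices, marked by primes, gives the same $S$. By Step I,
$$E:=H_i'-H_i=\bar H'-\bar H .$$
Set $s=0$ and $Z=\sum_{j\ne i}N_j$. Both $N_i=H_iY-U$ and $Z=m\bar HY-N_i$ are linear forms in $(Y,U)$. Their primed counterparts are the forms
$$N_i'=N_i+EY,\qquad Z'=Z+(m-1)EY.$$
Brackets of such forms have the same value in both models.

Different agents' noises are uncorrelated, so $[N_i,Z]=[N_i',Z']=0$. Expanding the second identity gives
$$(m-1)[N_i,Y]E+E[Y,Z']=0.$$
Evaluate the first bracket in the original model and the second in the primed model. This yields
$$(m-1)[N_i,N_i]\bar H^{-1}E+E\,\bar H'^{-1}[Z',Z']=0.\tag{11}$$

Each $[N_j,N_j]=H_jVH_j+\Sigma_j$ is positive definite. So is $[Z',Z']$, since $m\ge2$. Hence (11) has the form $AE+EB=0$, where each of $A,B$ is a product of two positive definite matrices and so has positive eigenvalues. The spectra of $A$ and $-B$ are disjoint, which forces $E=0$.

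Thus $H_i$ is determined. So are the form $N_i=H_iY-U$ and the matrix $\Sigma_i=[N_i,N_i]-H_iVH_i$. ∎

### D. Proof of Lemma 3

Condition on both sample sequences. The states $x^k$ and $\hat x^k$ are then deterministic functions of the earlier messages. The conditional transcript laws $P$ and $\hat P$ draw $q^k$ from $\mathcal Q(x^k)$ and $\mathcal Q(\hat x^k)$, respectively.

Call an iteration $k>n$ *bad* if $\|z^k\|>h$ or $\|D^k\|>h$. Let $P'$ draw from $\mathcal Q(x^k)$ at bad iterations and from $\mathcal Q(\hat x^k)$ at all others.

At an iteration $k>n$ that is not bad, corresponding coordinates of $x^k$ and $\hat x^k$ have the same sign and have moduli in $[2h,r-2h]$. The relative entropy between Bernoulli laws with parameters $a,a'$ is at most $(a-a')^2/(a'(1-a'))$. The one-step relative entropy between $P$ and $P'$ is therefore at most $C\|D^k\|^2$. The chain rule and Pinsker's inequality, with the horizon tending to infinity, give
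$$\mathrm{TV}(P,P')\le C\sqrt{\mathcal E},\qquad \mathcal E=\sum_{k>n}\mathbb E_P\|D^k\|^2 .$$

Let $\mathcal B$ be the event that some iteration is bad. The laws $P'$ and $\hat P$ can be coupled to agree until the first bad iteration. Hence
$$\mathrm{TV}(P',\hat P)\le P'(\mathcal B)\le P(\mathcal B)+\mathrm{TV}(P,P').$$
Finally,
$$P(\exists k:\|D^k\|>h)\le\min\{1,\mathcal E/h^2\}\le\sqrt{\mathcal E}/h .$$
Combine these bounds, average over the samples, and apply Jensen's inequality. ∎
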